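# Hidden minima of Stochastic Gradient Hamiltonian Monte Carlo under local conditions: a sharp friction threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The local conditions of Akyildiz and Sabanis allow the gradient noise of stochastic gradient Hamiltonian Monte Carlo (SGHMC) to have polynomial tails. We ask which minima the algorithm then occupies at low temperature. Without momentum, every local minimum keeps a positive share of the stationary mass as the step size $\eta$ vanishes. We prove the same for SGHMC in dimension one, and in every dimension when the friction $\gamma$ and the smoothness constant $L$ satisfy $\gamma^2\ge4L$. In all other cases it can fail. For every $d\ge2$ and $\gamma^2<4L$, there is an open set of $L$-smooth dissipative potentials on which SGHMC concentrates at the *highest* local minimum. For tail index $\alpha>2$, the global minimum then has mass of exact order $\eta^{\alpha-1}$, and settling there takes order $\eta^{1-2\alpha}$ iterations instead of $\eta^{-\alpha}$. No Morse potential gives worse exponents. Thus momentum alone can eliminate minima under heavy-tailed noise, an effect previously obtained by gradient clipping.

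## 1 Introduction

We consider the minimization of a nonconvex function $U:\mathbb R^d\to\mathbb R$ from unbiased estimates $H(\theta,X)$ of its gradient $h=\nabla U$. A standard approach is to sample from $\pi_\beta\propto e^{-\beta U}$, which concentrates on the global minimizers as $\beta\to\infty$. Stochastic gradient Langevin dynamics (SGLD) does this through the recursion

$$\theta_{n+1}=\theta_n-\eta H(\theta_n,X_{n+1})+\sqrt{2\eta/\beta}\,\xi_{n+1},\tag{1}$$

where the $\xi_n$ are independent standard Gaussian vectors. Its counterpart with momentum is SGHMC (Chen et al., 2014), given by

$$V_{n+1}=V_n-\eta[\gamma V_n+H(\theta_n,X_{n+1})]+\sqrt{2\gamma\eta/\beta}\,\xi_{n+1},\qquad \theta_{n+1}=\theta_n+\eta V_n.\tag{2}$$

Akyildiz and Sabanis (2024, Theorem 2.1) proved that, for fixed $\beta$ and small $\eta$, the iterates of (2) satisfy

$$W_2(\mathcal L(\theta_n),\pi_\beta)\le C_\beta\big(\eta^{1/4}+e^{-c_\beta\eta n}\big).\tag{3}$$

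Their hypotheses are *local*: the smoothness and dissipativity constants may depend on the sample, and the data need only finitely many moments.

The gradient noise may therefore have a polynomial tail, of index $\alpha$ say. About once in $\eta^{-\alpha}$ iterations, a single sample then changes the state by an amount of order one. We call this a *kick*. Suppose that $\beta\gg\log(1/\eta)$, as happens whenever $\eta$ is a negative power of $\beta$. Kicks are then far more frequent than thermal barrier crossings, and they decide where the algorithm goes.

A kick of SGLD changes the position and can land in any well. A kick of SGHMC changes only the velocity, after which the iterate must travel across the landscape and come to rest. This raises our question: *can momentum hide a minimum, even though the noise is unbounded and acts in every direction?*

We show that it can if and only if $d\ge2$ and $\gamma<2\sqrt L$, and we find the exact worst-case cost. The hidden minimum lies in a hollow at the foot of a hill. A trajectory launched from the other side either passes near the summit and comes down too fast to stop, or misses the summit and is deflected away. A second kick is needed to brake or to turn.

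**Notation.** We write $z=(\theta,v)$, $Z_n=(\theta_n,V_n)$ and $|z|_*=1+|z|$. For $p\in\mathbb R^d$, let $\hat p=(p,0)$, and let $B_r(p)\subset\mathbb R^{2d}$ be the open ball of radius $r$ about $\hat p$. The *cold limit* is

$$\eta\to0,\qquad \beta/\log(1/\eta)\to\infty,$$

with $\beta=\infty$ allowed. Estimates are asserted for $\eta$ small enough and $\beta/\log(1/\eta)$ large enough. Positive constants $c,C$ may change between lines, but do not depend on $\eta,\beta,n$ or the initial state. The symbol $\asymp$ denotes two-sided bounds with such constants.

## 2 Main results and overview

Fix $\gamma>0$. The data $(X_n)$ are i.i.d. and independent of $(\xi_n)$. Our first assumption concerns the landscape.

**Assumption 2.1.** The function $U$ is $C^2$, with $\|\nabla^2U\|\le L$ and $\langle h(\theta),\theta\rangle\ge a|\theta|^2-b$ for some $a,b>0$. Its critical points are nondegenerate.

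In particular, there are finitely many critical points. The second assumption gives the noise tail index $\alpha$ in all directions.

**Assumption 2.2.** The noise $N(\theta)=H(\theta,X_1)-h(\theta)$ has mean zero. There is $\alpha>2$ such that:

1. $\mathbb P(|N(\theta)|>t(1+|\theta|))\le Ct^{-\alpha}$ for all $\theta$ and $t>0$.
2. For each $R$ there is $c_R>0$ with $\mathbb P(N(\theta)\in du)\ge c_R(1+|u|)^{-d-\alpha}du$ whenever $|\theta|\le R$.

**Remark 2.1.** An example for any $U$ is $H(\theta,x)=h(\theta)+x$, where $X_1$ is multivariate Student with $\alpha$ degrees of freedom. For $\alpha>4$, after adding a constant to $U$, it meets the conditions of Akyildiz and Sabanis (2024). In their notation, take $\rho$ small, $A(x)=aI/2$ and $b(x)=b+|x|^2/(2a)$. It is not dissipative uniformly in $x$.

The noiseless motion behind (2) is the flow $\phi_t$ of

$$\dot z=G(z),\qquad G(\theta,v)=(v,-\gamma v-h(\theta)).\tag{4}$$

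The energy $\mathcal E=U+|v|^2/2$ satisfies $\dot{\mathcal E}=-\gamma|v|^2$. Hence every orbit converges to $\hat p$ for some critical point $p$. The *basin* of a local minimum $m$ is the open set of states attracted to $\hat m$.

**Definition 2.1.** The *kick graph* has the local minima as vertices. It has an edge $m\to m'$ if $(m,v)$ lies in the basin of $m'$ for some $v$. A minimum is *accessible* if every other vertex has a directed path to it. It is *transient* if it has a path to a vertex from which there is no path back.

By Lemma 3.1 below, (2) has a unique invariant law $\pi=\pi_{\eta,\beta}$. Fix any sufficiently small $r>0$, depending on $U$ and $\gamma$, and put

$$\mathsf p(m)=\pi(|\theta-m|<r),\qquad \tau_m=\inf\{n\ge 0:Z_n\in B_r(m)\}.$$

Thus $\tau_m$ is the first time at which the iterate is near $m$ with small velocity.

**Theorem 2.1.** Let Assumptions 2.1–2.2 hold. Then $\sum_m\mathsf p(m)\to1$ in the cold limit, and every local minimum satisfies

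$$\mathsf p(m)\ge c\,\eta^{\alpha-1},\qquad \mathbb E_z\tau_m\le C\eta^{1-2\alpha}|z|_*.\tag{5}$$

If $m$ is accessible, then

$$\mathsf p(m)\ge c,\qquad \mathbb E_z\tau_m\le C\eta^{-\alpha}|z|_*.\tag{6}$$

**Theorem 2.2.** Let Assumption 2.1 hold. If $d=1$ or $\gamma^2\ge4L$, every local minimum is accessible.

*Proofs.* See Section 4.

Our main result shows that the conditions of Theorem 2.2 and both exponents in (5) are sharp.

**Theorem 2.3.** Let $d\ge2$, $0<\gamma<2\sqrt L$ and $M\ge2$. There is a potential satisfying Assumption 2.1 with exactly $M$ local minima, of which $m_1$ is strictly the highest, and with the following property. For every noise satisfying Assumption 2.2, $\mathsf p(m_1)\to1$ in the cold limit, and every other minimum $m$ satisfies

$$\mathsf p(m)\asymp\eta^{\alpha-1},\qquad \mathbb E_{\hat m_1}\tau_m\asymp\eta^{1-2\alpha}.$$

One can instead make $m_1$ the unique global minimum. The conclusions persist under all sufficiently small $C^2$ perturbations of $U$.

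*Proof.* See Section 5.

For a given landscape, (6) has the following converse.

**Theorem 2.4.** Let Assumptions 2.1–2.2 hold. Suppose that, for $\theta$ near the minima, $\mathbb P(N(\theta)\in du)\le C|u|^{-d-\alpha}du$ on $\{|u|\ge C\}$. Suppose also that, for each minimum $m$ and almost every $v$, the state $(m,v)$ lies in the basin of some minimum. Then $\mathsf p(m)\to0$ in the cold limit for every transient $m$.

*Proof.* See Section 6.

When the kick graph has one closed communicating class, every vertex is accessible or transient. Theorems 2.1 and 2.4 then identify exactly which minima survive.

### 2.1 Related work and contributions

Finite-time guarantees for nonconvex SGLD go back to Raginsky et al. (2017). For SGHMC they were obtained by Gao et al. (2022), Chau and Rásonyi (2022), and Akyildiz and Sabanis (2024). Recent work gives finer bias estimates for stochastic gradient kinetic samplers (Paulin and Whalley, 2026; Ye and Zhang, 2026). These results compare the algorithm with a fixed target. They do not say which minima it selects in the cold limit.

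The closest results concern heavy-tailed metastability. Imkeller and Pavlyukevich (2008) showed that a one-dimensional gradient flow with small regularly varying Lévy noise moves between wells by single jumps. Şimşekli et al. (2019) applied this to SGD. Högele and Pavlyukevich (2015) obtained a limiting Markov chain for more general flows with several attractors. Our kick graph is the transition graph of that chain for (4). We determine when this graph must be strongly connected, and what happens at the next order when it is not.

Wang et al. (2022) and Wang and Rhee (2025, 2026) proved that heavy-tailed SGD can eliminate minima if the gradient is *clipped*, since wide wells then take several jumps to leave. Our exponent $2\alpha-1$ is their two-jump exponent. Counting the least number of jumps is a general principle (Rhee et al., 2019). Here the jumps are unbounded, and the second one is forced by the dynamics.

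For methods with momentum, Şimşekli et al. (2020) study and correct the distortion of the target caused by stable noise, and Li (2026) studies first-exit comparisons. To our knowledge, neither the elimination of minima by momentum under unclipped heavy-tailed noise nor its threshold has been established before.

Two tools are borrowed. Pseudo-orbits are standard in stochastic approximation (Benaïm, 1999). The weighted action in Section 4.2 is familiar from travelling fronts (Lucia et al., 2004).

## 3 Preliminaries

This section reduces the probabilistic questions to questions about the flow. Assumptions 2.1–2.2 are in force, and the lemmas are proved in the Appendix. Set

$$\varepsilon=\eta^{\alpha-1},\qquad \ell=\lfloor1/\eta\rfloor,\qquad Y_j=Z_{j\ell},\qquad N_n=H(\theta_{n-1},X_n)-h(\theta_{n-1}).$$

Since $G$ is Lipschitz, $|\phi_t(z)|_*\asymp|z|_*$ on bounded time intervals.

**Lemma 3.1.** We have $\mathbb E_z|Z_n|^2\le C(1+e^{-c\eta n}|z|^2)$. The chain has a unique invariant law $\pi$, and converges to it in total variation.

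Given $\kappa>0$, call step $n$ a *kick* if $\eta|N_n|>\kappa(1+|\theta_{n-1}|)$, and let $\sigma$ be the time of the first kick. A pair $(z,z')$ is a *$\delta$-step* if $|z'-\phi_1(z)|<\delta|z|_*$. A *$\delta$-chain* is a sequence whose consecutive pairs are $\delta$-steps. For $S\subset\mathbb R^{2d}$, put

$$S^\delta=\{z':|z'-z|<\delta|z|_*\text{ for some }z\in S\}.$$

**Lemma 3.2.** For $T,\delta>0$ there is $\kappa>0$ such that, for all $z$:

1. $\mathbb P_z(\sigma\le T/\eta)\le C\varepsilon$.
2. With probability at least $1-C\varepsilon^2$, we have $|Z_n-\phi_{\eta n}(z)|<\delta|z|_*$ for all $n\le T/\eta$ with $n<\sigma$.
3. The event $F$ that $(z,Y_1)$ is not a $\delta$-step satisfies $\mathbb P_z(F)\le C\varepsilon$ and $\mathbb E_z[|Y_1|_*\mathbf 1_F]\le C\varepsilon|z|_*$.

Near an equilibrium we can describe a block of $\ell$ steps up to second order.

**Lemma 3.3.** Let $p$ be a critical point and $\delta>0$. There are $r_1,\kappa>0$ such that, from any $z\in B_{r_1}(p)$, the following hold with probability at least $1-C\varepsilon^2$. First, $Z_n\in B_\delta(p)$ for $n\le\ell$ with $n<\sigma$. Second,

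$$Y_1\in\{\phi_t(p,v):0\le t\le1\}^\delta,$$

where $v=V_\sigma$ if $\sigma\le\ell$, and $v=0$ otherwise.

Let $\mathcal N_s$ be the union of the balls $B_s(p)$ over all critical points. Let $\mu_n=n^{-1}\sum_{k<n}\mathcal L(Z_k)$, with $Z_0=z$.

**Lemma 3.4.** For each small $s>0$ and each critical point $p$ that is not a minimum,

$$\sum_{j<k}\mathbb P_z(Y_j\notin\mathcal N_s)\le C(|z|_*+k\varepsilon),\tag{7}$$

$$\mu_n(\mathcal N_s^c)+\eta\,\mu_n(B_s(p))\le C\Big(\varepsilon+\frac{|z|_*}{\eta n}\Big).\tag{8}$$

Consequently, $\pi(\mathcal N_s^c)\le C\varepsilon$ and $\pi(B_s(p))\le C\eta^{\alpha-2}$.

**Lemma 3.5.** Let $\theta,v,v'\in\mathbb R^d$, and let $A'$ be a neighbourhood of $(\theta,v')$. There is a neighbourhood of $(\theta,v)$ from which the chain enters $A'$ within $\ell$ steps with probability at least $c\varepsilon$.

We also use three elementary facts.

*Traps.* A minimum $m$ has arbitrarily small neighbourhoods

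$$D=\{z\in B_s(m):\mathcal E(z)<U(m)+e\},\qquad 0<e<\min_{\partial B_s(m)}\mathcal E-U(m),$$

which we call *traps*. A trap is forward invariant, its closure lies in the basin of $m$, and $\phi_1(\overline D)\subset D$. It is therefore closed under $\delta$-steps for small $\delta$.

*Balance.* Under $\pi$, for any Borel set $A$ and integer $T\ge1$,

$$\mathbb P(Y_0\notin A,\,Y_T\in A)=\mathbb P(Y_0\in A,\,Y_T\notin A)\le T\,\mathbb P(Y_0\in A,\,Y_1\notin A).\tag{9}$$

*Repeated attempts.* Let $\tau$ be the entrance time of a set $A'$. Suppose that $\mathbb P_z(\tau\le n_0)\ge p_0$ for all $z\in A$. Summing $\mathbb P(k<\tau\le k+n_0)$ over $k<n$ gives, for any initial state,

$$p_0\sum_{k<n}\mathbb P(Z_k\in A,\ \tau>k)\le n_0\,\mathbb P(\tau\le n+n_0).\tag{10}$$

## 4 Proofs of Theorems 2.1 and 2.2

### 4.1 Proof of Theorem 2.1

Lemma 3.4 gives $\sum_m\mathsf p(m)\to1$. The other claims rest on the fact that two kicks always suffice.

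**Proposition 4.1.** Let $m\ne m'$ be minima and let $D'$ be a trap of $m'$. Put $k=1$ if $m\to m'$, and $k=2$ otherwise. There are an integer $T$ and an open neighbourhood $A$ of $\hat m$ such that

$$\mathbb P_z(Y_T\in D')\ge c\varepsilon^k\quad(z\in A),\qquad \pi(D')\ge c\varepsilon^{k-1}\pi(A).\tag{11}$$

*Proof.* Suppose that $(m,v)$ lies in the basin of $m'$. By Lemma 3.5, the chain enters a compact neighbourhood of $(m,v)$ in this basin with probability at least $c\varepsilon$. The flow brings that neighbourhood uniformly to $\hat m'$. Lemma 3.2 gives the first bound with $k=1$.

In general, the position of the orbit from $(m,v)$ is

$$\theta_t=m+\frac{1-e^{-\gamma t}}\gamma v-\int_0^t\frac{1-e^{-\gamma(t-s)}}\gamma h(\theta_s)\,ds.$$

The integral has Lipschitz constant $O(t^3)$ in $v$. For a small fixed $t$, the contraction principle therefore gives a $v$ with $\theta_t=m'$. Consider the route

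$$(m,0)\ \longrightarrow\ (m,v)\ \longrightarrow\ \phi_t(m,v)\ \longrightarrow\ (m',0).$$

Choose neighbourhoods of these points, working backwards. Apply Lemma 3.5 to the first and last moves, and Lemma 3.2 to the middle move and the final wait. The strong Markov property gives the first bound with $k=2$.

Finally, a block leaves $D'$ with probability at most $C\varepsilon$. Taking $A$ disjoint from $D'$, we obtain $c\varepsilon^k\pi(A)\le CT\varepsilon\pi(D')$ from (9). ∎

By Lemma 3.4, any fixed neighbourhoods of the points $\hat m$ have total mass tending to one. One of them thus has mass at least $c$. Applying (11) once gives the mass bound in (5). Applying it along paths of the kick graph, with traps chosen backwards along each path, gives the mass bound in (6).

We turn to the hitting times. Consider an edge of the graph, with $A,D'$ as in (11). Start in a trap whose closure lies in $A$. By Lemma 3.2, the chain stays in $A$ for $n=\lfloor c_1\eta^{-\alpha}\rfloor$ steps with probability at least $3/4$, if $c_1$ is small. Let $P$ be the probability of entering $D'$ within $n+T\ell$ steps. Inequality (10) gives $c\varepsilon n(3/4-P)\le T\ell P$, so $P\ge c$.

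Concatenate these bounds if $m$ is accessible, and use (11) directly otherwise. We obtain a neighbourhood $A_0$ of all the minima on which $\mathbb P_z(\tau_m\le n_0)\ge p_0$, with $n_0/p_0\le Cn_*$. Here $n_*=\eta^{-\alpha}$ in the first case and $n_*=\eta^{1-2\alpha}$ in the second.

Take $n=\lceil C_1n_*\rceil$ with $C_1$ large. By (10), (8) and $\alpha>2$,

$$\mathbb P_z(\tau_m>n)\le\mu_n(A_0^c)+\frac{n_0}{p_0n}\le\frac14+o(1)|z|_*.$$

Lemma 3.1 gives $\mathbb E_z|Z_n|_*\le C_2+o(1)|z|_*$. Hence $w(z)=1+|z|_*/(4C_2)$ satisfies

$$\mathbb E_z[w(Z_n)\mathbf 1_{\tau_m>n}]\le w(z)/2.$$

Iteration yields $\mathbb E_z\tau_m\le2n\,w(z)$. ∎

**Remark 4.1.** The argument also applies to SGLD. Use $G=-h$ and $\mathcal E=U$. In the Appendix, use $\mathcal V=1+|\theta|^2$ and $Q=\Lambda\langle e,\theta\rangle^2-\langle\theta,\mathsf A\theta\rangle$. A kick can now lead to any point, so (6) holds for SGLD at every minimum.

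### 4.2 Proof of Theorem 2.2 when $\gamma^2\ge4L$

We show that any minimum can be reached from any position $\theta_0$. Translate the minimum to the origin. The function

$$W(\theta)=\frac{\gamma^2}8|\theta|^2-U(\theta)+U(0)$$

is convex, with $W(0)=0$ and $\nabla W(0)=0$. Thus $W\ge0$ and $\langle\theta,\nabla W(\theta)\rangle\ge0$. For $T\ge1$, the direct method gives a minimizer in $H^1$ of

$$\int_0^T\Big(\tfrac12|\dot y|^2+e^{\gamma t}W(e^{-\gamma t/2}y)\Big)dt,\qquad y(0)=\theta_0,\quad y(T)=0.$$

It satisfies $\ddot y=e^{\gamma t/2}\nabla W(e^{-\gamma t/2}y)$. Equivalently, $\theta=e^{-\gamma t/2}y$ solves $\ddot\theta+\gamma\dot\theta+h(\theta)=0$.

Since $\langle y,\ddot y\rangle\ge0$, the function $|y|^2$ is convex, and so $|y|\le|\theta_0|$. The equation then bounds $\ddot y$ on $[0,1]$, and hence $\dot y(0)$, uniformly in $T$. Let $T\to\infty$ along a subsequence on which the initial velocities converge. The limiting orbit starts at position $\theta_0$ and satisfies $|\theta_t|\le e^{-\gamma t/2}|\theta_0|$. The kick graph is therefore complete. ∎

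### 4.3 Proof of Theorem 2.2 when $d=1$

We prove that the minima in a component $I$ of a sublevel set $\{U<e\}$ are all joined by directed paths. Taking $e$ large then gives the theorem. We use induction on the number of minima in $I$.

If there are at least two, let $e'$ be the greatest height of a local maximum in $I$. The maxima of that height separate consecutive components of $\{U<e'\}$. These components contain all the minima of $I$, and each contains fewer than $I$ does. It suffices to find an edge from each component $J$ to a neighbouring one $J'$. By reflection, suppose that $J'$ lies to the right, and let $s$ be their common endpoint.

Fix $x\in J'$, and choose $u>0$ with

$$u^2/2<\gamma\int_s^x\sqrt{2(e'-U(\theta))}\,d\theta.$$

Follow the orbit of $(s,u)$ forwards. While its energy is at least $e'$, it moves right in $J'$ with speed at least $\sqrt{2(e'-U)}$. Since $d\mathcal E/d\theta=-\gamma v$, its energy falls below $e'$ before it reaches $x$. It then stays in $J'$ forever.

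Backwards in time the energy increases. The orbit therefore crosses all of $J$ with speed at least $u$, and passes beyond a minimum $m\in J$.

Both properties persist for initial states near $(s,u)$. By the stable manifold theorem, the states attracted to local maxima form a null set. Some nearby orbit thus passes over $m$ and converges to a minimum in $J'$. This is the required edge. ∎

## 5 Proof of Theorem 2.3

We first build a potential with a central hill, a surrounding spherical valley, and a hollow at the foot of the hill. We show that the hollow cannot be reached from the opposite side of the valley, even by pseudo-orbits. We then tilt the valley towards that side.

### 5.1 The landscape

Fix $K\in(\gamma^2/4,L)$, and set

$$\omega=\sqrt{K-\gamma^2/4},\qquad q=e^{-\gamma\pi/(2\omega)},\qquad \zeta=q/100,\qquad R_0=1+3\zeta.$$

Write $\varrho=|\theta|$. The hollow is $\mathcal H=\{|\theta-o|<\zeta\}$, where $o=(1+\zeta)e_1$.

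**Lemma 5.1.** There is a $C^2$ function $\psi$, vanishing outside $\mathcal H$, such that $W=\frac12(\varrho-2)^2-\psi$ has a finite set $\mathcal X$ of critical points in $\mathcal H$. They are nondegenerate, and exactly $M-1$ are minima. The values at these minima can be made all negative, or all positive.

*Proof.* Let $M=2$ and $\psi=\lambda(1-|\theta-o|^2/\zeta^2)_+^3$, with $\lambda\in\{1,1/4\}$. In $\mathcal H$,

$$\nabla W=\Big(k-\frac{2-\varrho}\varrho\Big)\theta-k\,o,\qquad k=\frac{6\lambda}{\zeta^2}\Big(1-\frac{|\theta-o|^2}{\zeta^2}\Big)^2>0.$$

A critical point is therefore of the form $o+\zeta te_1$ with $0<t<1$. The Hessian there is diagonal, and its eigenvalues transverse to $e_1$ equal $k-(2-\varrho)/\varrho>0$. The remaining equation is

$$\frac{t(1-t^2)^2}{1-\zeta-\zeta t}=\frac\zeta{6\lambda}.$$

The left side vanishes at $0$ and $1$, and exceeds $9/32$ at $1/2$. Its logarithm has negative second derivative. There are thus exactly two roots, both simple, giving a minimum and a saddle.

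For $\lambda=1$, the minimum has value below $W(o)<0$. For $\lambda=1/4$, we have $W\ge\frac12(1-2\zeta)^2-\frac14>0$ on $\mathcal H$.

For $M>2$, take $M-2$ disjoint small balls of regular points near this minimum. In each, insert a cancelling pair of critical points of indices $0$ and $1$ (Milnor, 1965, §8). This standard modification can be made arbitrarily small in the uniform norm, so it preserves the sign. ∎

Choose a smooth $f_0\ge0$ on $[0,\infty)$ such that $|f_0'|\le K$ and

$$f_0(s)=Ks\ \text{ near }0,\qquad f_0(s)\ge K(1-\zeta-s)\ \text{ for }s\ge2/3,\qquad f_0(s)=0\ \text{ for }s\ge1.$$

A mollification of $K\min\{s,(1-\zeta-s)_+\}$ will do. Choose a smooth $f_1$ that equals $s$ near $0$, is positive on $(0,2)$, and equals $2-s$ for $s\ge1$. Put $f=f_0+\nu f_1$ and

$$U_0(\theta)=\int_\varrho^2f(s)\,ds-\nu\psi(\theta).$$

Then $U_0=\nu W$ for $\varrho\ge1$. The part coming from $f_0$ has Hessian eigenvalues $-f_0'$ and $-f_0/\varrho$, both bounded by $K$ in absolute value. We can therefore fix $\nu>0$ so small that

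$$\sup\|\nabla^2U_0\|<L,\qquad \nu<\gamma^2/4,\qquad \nu\sup|\nabla\psi|\le K\zeta.\tag{12}$$

The field $\nabla U_0-\nu\theta$ is bounded, so $U_0$ is dissipative. Its critical set consists of a nondegenerate maximum at $0$, the sphere $\{\varrho=2\}$, and $\mathcal X$. Let $\phi^0$ be its flow.

### 5.2 One kick does not reach the hollow

Along an orbit, away from $\theta=0$, we have $\dot\varrho=\langle\theta,v\rangle/\varrho$ and

$$\ddot\varrho+\gamma\dot\varrho=-\partial_\varrho U_0+\frac{|v|^2-\dot\varrho^2}\varrho\ge-\partial_\varrho U_0.\tag{13}$$

Define the outer region

$$\mathcal O=\{z:\ \varrho\ge R_0,\ \ \dot\varrho+\tfrac\gamma2(\varrho-R_0)\ge0\}.$$

Its positions are at distance at least $\zeta$ from $\mathcal H$.

**Proposition 5.1.** We have $\phi^0_t(\mathcal O)\subset\operatorname{int}\mathcal O$ for $t>0$. Any orbit that starts with $|\theta|<3/4$ or with $\theta=-2e_1$, at any velocity, enters $\mathcal O$ or converges to $\hat0$.

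*Proof.* Put $x=\varrho-R_0$ and $y=\dot x+\gamma x/2$. For $\varrho\ge1+2\zeta$, (13) gives

$$\dot x=-\tfrac\gamma2x+y,\qquad \dot y\ge-\tfrac\gamma2y+\big(\tfrac{\gamma^2}4-\nu\big)x+\nu(2-R_0).$$

The cross coefficients and the source term are positive. Nonnegative initial values thus give $x,y>0$ for all $t>0$, which is the first claim.

*Orbits from the upper hill.* Suppose that $\varrho<3/4$ initially. If this remains true, the orbit converges to $\hat0$. Otherwise, shift time so that $\varrho(0)=3/4$ and $\dot\varrho(0)\ge0$. While $2/3\le\varrho\le R_0$, (12) and (13) give

$$\ddot\varrho+\gamma\dot\varrho+K(\varrho-1+2\zeta)\ge0.$$

The impulse response $\omega^{-1}e^{-\gamma t/2}\sin\omega t$ is nonnegative on $[0,\pi/\omega]$. On this interval, until $\varrho$ leaves $[2/3,R_0]$, variation of constants yields

$$\varrho(t)\ge1-2\zeta-\big(\tfrac14-2\zeta\big)e^{-\gamma t/2}\Big(\cos\omega t+\frac\gamma{2\omega}\sin\omega t\Big).$$

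The right side increases from $3/4$ to

$$1-2\zeta+(\tfrac14-2\zeta)q\ge1+18\zeta>R_0.$$

Hence $\varrho$ reaches $R_0$ from below, and the orbit enters $\mathcal O$. This is the step that needs $\gamma^2<4L$.

*Orbits from $-2e_1$.* By the previous case, it suffices to exclude an orbit that never enters $\mathcal O$ and always has $\varrho\ge3/4$. Such an orbit has $\dot\varrho<0$ whenever $\varrho\ge R_0$, so $\varrho\le2$ throughout.

By LaSalle's principle, it approaches the set of equilibria. Those with $\varrho=2$ lie in $\operatorname{int}\mathcal O$, and the origin is excluded. Its position must therefore reach $\overline{\mathcal H}$, at a first time $t_1$.

On $[0,t_1]$, the component $\theta^\perp$ orthogonal to $e_1$ satisfies

$$\frac d{dt}\big(e^{\gamma t}\dot\theta^\perp\big)=e^{\gamma t}\frac{f(\varrho)}\varrho\,\theta^\perp,\qquad \theta^\perp(0)=0.$$

Since $f\ge0$ on $[0,2]$, we have $\theta^\perp(t)=j(t)\dot\theta^\perp(0)$ with $j$ nonnegative and increasing. Thus $|\theta^\perp(t)|\le|\theta^\perp(t_1)|\le\zeta$. The first coordinate vanishes at some time before $t_1$, and at that time $\varrho\le\zeta<3/4$. This is a contradiction. ∎

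We next make this conclusion stable under errors, uniformly over kicks of all sizes. Define the closed set

$$S=\mathcal O\cup\{\phi^0_t(p,v):p\in\{0,-2e_1\},\ v\in\mathbb R^d,\ 0\le t\le1\},$$

and put $\hat{\mathcal X}=\mathcal X\times\{0\}$.

**Proposition 5.2.** There is $\delta>0$ such that every $\delta$-chain for $\phi^0$ starting in $S^\delta$ stays at distance at least $\delta$ from $\hat{\mathcal X}$.

*Proof.* Let $Q(z)=\langle\theta,v+\gamma\theta/2\rangle$. Along $\phi^0$,

$$\dot Q=-\gamma Q+|v+\tfrac\gamma2\theta|^2+\tfrac{\gamma^2}4|\theta|^2-\langle\theta,\nabla U_0\rangle\ge-\gamma Q+c|z|^2-C,$$

because $\nu<\gamma^2/4$. It follows that

$$Q(\phi^0_1(z))\ge e^{-\gamma}Q(z)+c_1|z|_*^2-C.$$

Also $Q\ge0$ on $\mathcal O$, and $Q(p,v)\ge-2|v|$ for $p\in\{0,-2e_1\}$. Hence $Q\ge-C|z|_*$ on $S$.

Take $R$ large and $\delta$ small. Any $\delta$-step $(z,z')$ with $z\in S^\delta$ and $|z|\ge R$ then satisfies $Q(z')\ge c_1|z|_*^2/2$. At $z'$, we have $Q=\varrho(\dot\varrho+\gamma\varrho/2)$, and both factors are at most $C|z|_*$. Both are therefore at least $c|z|_*$. For $R$ large, this implies $z'\in\mathcal O$.

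Moreover, $\phi_1^0$ maps the compact set $\mathcal O\cap\{|z|\le R\}$ into $\operatorname{int}\mathcal O$. After decreasing $\delta$, the whole of $\mathcal O$ is closed under $\delta$-steps.

It remains to treat chains starting in $S^\delta\cap\{|z|<R\}$. They start within $(2R+2)\delta$ of the compact set

$$\mathcal C=\big(S\cap\{|z|\le2R+1\}\big)\cup\overline{B_{1/2}(0)}.$$

By Proposition 5.1, each $z\in\mathcal C$ has an integer $k\ge1$ with

$$\phi^0_k(z)\in\operatorname{int}\mathcal O\cup B_{1/2}(0),$$

and its orbit does not meet the equilibria $\hat{\mathcal X}$. These conditions on finitely many iterates are open.

A finite subcover gives a single $\delta$ for which every chain starting that close to $\mathcal C$ enters $\mathcal O\cup B_{1/2}(0)$ at a positive time. Until then, it stays $\delta$ away from $\hat{\mathcal X}$. If it enters $\mathcal O$, it remains there. If it enters $B_{1/2}(0)\subset\mathcal C$, we repeat the argument. ∎

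### 5.3 The stationary law and the hitting times

Fix this $\delta$, and let $\delta_1$ be a sufficiently small multiple of it. Since $d\ge2$, there is a Morse function $g$ on the unit sphere with exactly two critical points, both within $\delta_1$ of $-e_1$. To obtain one, compose a height function with a diffeomorphism.

Let $\chi$ be smooth, supported in $(3/2,5/2)$, and equal to one near $2$. Our potential is

$$U(\theta)=U_0(\theta)+\nu'\chi(\varrho)\,g(\theta/\varrho).$$

For small $\nu'>0$, its radial derivative in this shell vanishes only at $\varrho=2$. The critical sphere is thus replaced by a nondegenerate minimum $m_1$ and a nondegenerate saddle $s_1$, both within $2\delta_1$ of $-2e_1$.

Assumption 2.1 holds. Since $U(m_1)=O(\nu')$, Lemma 5.1 lets us make $m_1$ either the highest or the lowest minimum. We also take $\nu'$ so small that $|\phi_t-\phi^0_t|\le\delta_1$ everywhere for $0\le t\le1$.

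Let $\mathcal T$ be the set of all terms of $\delta$-chains for $\phi^0$ starting in $S^\delta$. It is open and contains $\mathcal O$ and $\hat m_1$. By Proposition 5.2, it misses $B_\delta(p)$ for each $p\in\mathcal X$.

By Lemma 3.2, a block leaves $\mathcal T$ with probability at most $C\varepsilon$. By Lemma 3.3, a block starting near $\hat0$, $\hat m_1$ or $\hat s_1$ ends in $S^\delta$ with probability at least $1-C\varepsilon^2$. These are all the equilibria outside $\hat{\mathcal X}$. For a small fixed $s$, we conclude that

$$\mathbb P_z(Y_1\notin\mathcal T)\le C\varepsilon^2+C\varepsilon\,\mathbf 1_{z\notin\mathcal N_s},\qquad z\in\mathcal T.\tag{14}$$

Lemma 3.4 now gives

$$\mathbb P_\pi(Y_0\in\mathcal T,\ Y_1\notin\mathcal T)\le C\varepsilon^2.\tag{15}$$

In the other direction, one kick suffices. Let $m\in\mathcal X$ be a minimum, and put $\omega'=\sqrt{\gamma^2/4-\nu}$. Since $h-\nu\theta$ is bounded,

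$$\phi_t(m,ue_1)=u\big(j(t)e_1,j'(t)e_1\big)+O(1),\qquad j(t)=e^{-\gamma t/2}\frac{\sinh\omega't}{\omega'},$$

uniformly in $u$ and $t\le2$. Both $j$ and $j'+\gamma j/2$ are positive for $t>0$. For a large fixed $u$, this orbit therefore lies in $\operatorname{int}\mathcal O$ for $1/2\le t\le2$.

Lemmas 3.5 and 3.2 give $\mathbb P_z(Y_2\in\mathcal T)\ge c\varepsilon$ on a small ball $B_{s'}(m)$. By (9) and (15), $\pi(B_{s'}(m))\le C\varepsilon$. Hence

$$\mathsf p(m)\le\pi(B_{s'}(m))+\pi(\mathcal N_{s'}^c)\le C\varepsilon.$$

Theorem 2.1 supplies the matching lower bound, and shows that $\mathsf p(m_1)\to1$.

Now start from $\hat m_1$. By (14) and (7),

$$\mathbb P(Y_j\notin\mathcal T\text{ for some }j\le k)\le C(\varepsilon+k\varepsilon^2).$$

If $\tau_m\le k\ell$ and $r$ is small, Lemma 3.2 puts the next $Y_j$ in $B_\delta(m)$ with conditional probability at least $1/2$. This ball lies outside $\mathcal T$. Thus $\mathbb P(\tau_m\le k\ell)\le1/2$ for $k=\lfloor c\varepsilon^{-2}\rfloor$ with $c$ small. It follows that $\mathbb E\tau_m\ge c\eta^{1-2\alpha}$, which matches (5).

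Finally, a small $C^2$ perturbation preserves Assumption 2.1, and the number, types and approximate locations of the critical points. It also keeps $h-\nu\theta$ bounded and the flow close to $\phi^0$. This subsection used nothing else, so the conclusions persist. ∎

## 6 Proof of Theorem 2.4

A transient minimum has a path to a closed communicating class $\mathcal M$ that does not contain it. By (11), it suffices to treat the last vertex $m$ of this path outside $\mathcal M$. Fix traps for the minima in $\mathcal M$, and let $D$ be their union. Proposition 4.1 gives a neighbourhood $A$ of $\hat m$, contained in its basin, on which

$$\mathbb P_z(Y_T\in D)\ge c\varepsilon.\tag{16}$$

Let $\mathcal B$ be the union of the basins of $\mathcal M$, and fix $\delta_0>0$. For $p\in\mathcal M$, the set $\{v:(p,v)\in\mathcal B\}$ is open, contains zero, and has full measure. Choose a compact subset $K_p$ that contains a ball about zero and satisfies

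$$\int_{K_p^c}|v|^{-d-\alpha}dv\le\delta_0.$$

The set

$$S=\overline D\cup\{\phi_t(p,v):p\in\mathcal M,\ v\in K_p,\ 0\le t\le1\}$$

is a compact subset of $\mathcal B$, so some $\phi_k$ maps it into $D$. For small $\delta$, the set $\mathcal T$ of terms of $\delta$-chains starting in $S^\delta$ therefore lies in $\mathcal B$. In particular, it misses $A$.

Suppose that $Z_{n-1}$ is close enough to $\hat p$. Outside an event for $\xi_n$ of probability $O(e^{-c/\eta})$, we have $V_n=v'-\eta N_n$, where $|v'|\le|v|/2$ for all $v\notin K_p$. The density bound then shows that $V_n\notin K_p$ has conditional probability at most $C\delta_0\eta^\alpha$, with $C$ independent of $\delta_0$.

By Lemma 3.3, a block starting near $\hat p$ leaves $\mathcal T$ with probability at most $C\delta_0\varepsilon+o(\varepsilon)$. The rest of $\mathcal T$ has mass $o(1)$ by Lemma 3.4, and exit probability $O(\varepsilon)$ by Lemma 3.2. Equations (9) and (16) give $\limsup\pi(A)\le C\delta_0$. Let $\delta_0\to0$ and use Lemma 3.4 once more. ∎

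## 7 Applications

### 7.1 Global optimization with polynomial step sizes

The bound (3) justifies choosing $\beta$ first and then making $\eta$ small. On our landscapes, no polynomial relation between the two parameters suffices.

**Corollary 7.1.** Take $U$ from Theorem 2.3 with $M=2$ and global minimum $m_2\ne m_1$. Use the noise of Remark 2.1 with $\alpha>4$. Then

$$\lim_{\beta\to\infty}\lim_{\eta\to0}\mathsf p(m_2)=1.$$

In contrast, for every $k>0$, the choice $\eta=\beta^{-k}$ gives

$$\mathsf p(m_2)\asymp\beta^{-k(\alpha-1)}\qquad(\beta\to\infty).$$

With the same potential, noise and step size, the mass near $m_2$ stays bounded below for SGLD, and for SGHMC with any fixed friction at least $2\sqrt L$.

*Proof.* The first limit follows from (3) and Laplace's principle. The choice $\eta=\beta^{-k}$ is a cold limit, so Theorems 2.1–2.3 and Remark 4.1 give the rest. ∎

### 7.2 Regression with heavy-tailed labels

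Consider least squares with a possibly nonconvex penalty, such that the population objective satisfies Assumption 2.1. Let the feature vector $\mathsf x$ be nondegenerate Gaussian. Let the label be $\langle\mathsf x,\theta^\circ\rangle+\mathsf e$, where $\mathsf e$ is an independent Student variable with $\alpha>2$ degrees of freedom.

The gradient noise is the centred version of $\mathsf x\mathsf s$, with $\mathsf s=\langle\mathsf x,\theta-\theta^\circ\rangle-\mathsf e$. Part 1 of Assumption 2.2 follows because $\mathsf x$ has all moments. For part 2, restrict to $1\le|\mathsf x|\le2$. For bounded $\theta$, the density of $\mathsf x\mathsf s$ at $u$ is at least

$$c\int_{|u|/2}^{|u|}s^{-d}(1+s)^{-1-\alpha}ds\ge c'(1+|u|)^{-d-\alpha}.$$

Consequently, SGHMC settles near a global minimum within $O(\eta^{1-2\alpha})$ expected iterations at any friction. It needs only $O(\eta^{-\alpha})$ when $\gamma\ge2\sqrt L$.

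## 8 Conclusions

Under polynomial-tailed gradient noise, low-temperature SGHMC is governed by which wells a single change of velocity can reach. Every minimum survives in dimension one, and at or above the critical friction $2\sqrt L$. In all other cases, momentum can remove every minimum but the worst. The resulting orders $\eta^{\alpha-1}$ for the mass and $\eta^{1-2\alpha}$ for the hitting time are the extreme ones.

We have not tracked how the constants depend on the dimension. We also leave open the division of mass between several closed classes of the kick graph, and the regime in which kicks compete with thermal crossings.

## Appendix A. Proofs of the preliminary results

Let $\mathsf P$ be the transition operator. We write (2) as

$$Z_n=Z_{n-1}+\eta G(Z_{n-1})+(0,\Delta_n),\qquad \Delta_n=-\eta N_n+\sqrt{2\gamma\eta/\beta}\,\xi_n.$$

We may assume that $U\ge0$ and $\beta\ge1$.

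### A.1 Proof of Lemma 3.1

We use a standard Lyapunov function (Mattingly et al., 2002),

$$\mathcal V=1+U+\tfrac14|v|^2+\tfrac14|v+\gamma\theta|^2\asymp|z|_*^2.$$

Its Hessian is bounded, and

$$\langle G,\nabla\mathcal V\rangle=-\tfrac\gamma2\big(|v|^2+\langle\theta,h(\theta)\rangle\big)\le-c\mathcal V+C.\tag{17}$$

Assumption 2.2 gives

$$\mathbb E_z|Z_1-z|^2\le C(\eta^2|z|_*^2+\eta).\tag{18}$$

Taylor's formula yields $\mathsf P\mathcal V\le(1-c\eta)\mathcal V+C\eta$, and hence the moment bound.

Given $Z_0$, the map $(V_1,V_2)\mapsto Z_2$ is an affine bijection. By part 2 of Assumption 2.2, for fixed $\eta,\beta$ the law of $Z_2$ dominates a multiple of Lebesgue measure on the unit ball, uniformly over bounded sets of initial states.

Harris' theorem states that geometric drift, together with such a minorization on sublevel sets, implies convergence in total variation to a unique invariant law (Hairer and Mattingly, 2011). Applying it to $\mathsf P^2$ gives the same conclusion for $\mathsf P$. ∎

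### A.2 Proof of Lemma 3.2

Let $I_n$ indicate a kick at step $n$. Integrating the tail bound gives, conditionally on the past,

$$\mathbb E I_n\le C_\kappa\eta^\alpha,\qquad \mathbb E[\eta|N_n|I_n]\le C_\kappa\eta^\alpha|Z_{n-1}|_*.\tag{19}$$

A union bound proves part 1.

For part 2, assume $\delta\le1$. Let $\tau$ be the first $n$ with $|Z_n-\phi_{\eta n}(z)|\ge\delta|z|_*$. For $n<\tau$ with $n\le T/\eta$, we have $|Z_n|_*\le C|z|_*$. Put

$$M_n=\frac1{|z|_*}\sum_{k\le n\wedge\tau}\Big(-\eta N_k(1-I_k)+\sqrt{2\gamma\eta/\beta}\,\xi_k\Big).$$

For $n\le\tau\wedge(T/\eta)$ with $n<\sigma$, Grönwall's lemma gives

$$|Z_n-\phi_{\eta n}(z)|\le C|z|_*\Big(\eta+\max_{k\le n}|M_k|\Big).$$

Failure of part 2 therefore requires $\max_{k\le T/\eta}|M_k|\ge c\delta$, with $c$ independent of $\kappa$.

The conditional means of the truncated terms sum to $O(\varepsilon)$ by (19). After centring, these terms are bounded by $C\kappa$ and have total conditional variance at most $C\eta$, with $C$ independent of $\kappa$.

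For a real martingale with increments bounded by $B$ and total conditional variance at most $s^2$, Freedman's (1975) inequality bounds the probability of reaching $x$ by $(es^2/(Bx))^{x/B}$. Applied to each coordinate, it gives $O(\eta^{c'/\kappa})$, which is $O(\varepsilon^2)$ for small $\kappa$. The Gaussian maximal inequality contributes $O(e^{-c'\beta})$. This is also $O(\varepsilon^2)$ when $\beta/\log(1/\eta)$ is large.

For part 3, note that $|\phi_{\eta\ell}(z)-\phi_1(z)|\le C\eta|z|_*$. Thus $F$ requires a kick, or failure of part 2 with $T=1$ and tolerance $\delta/2$. This bounds $\mathbb P_z(F)$.

The second event contributes at most $C\varepsilon|z|_*$ to the expectation, by Cauchy–Schwarz and Lemma 3.1. By the Markov property, Lemma 3.1 and (19), the first contributes at most

$$C\sum_{k\le\ell}\mathbb E_z[|Z_k|_*I_k]\le C\ell\eta^\alpha|z|_*\le C\varepsilon|z|_*.\qquad∎$$

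### A.3 Proof of Lemma 3.3

Apply Lemma 3.2 with $T=1$ and a small tolerance $\delta'$. Outside an event of probability $C\varepsilon^2$, the chain stays within $C(r_1+\delta')$ of $\hat p$ before the first kick. This settles the case $\sigma>\ell$.

If $\sigma\le\ell$, then $\theta_\sigma=\theta_{\sigma-1}+\eta V_{\sigma-1}$ is also within $C(r_1+\delta')$ of $p$. By the strong Markov property, with conditional probability at least $1-C\varepsilon$,

$$|Y_1-\phi_t(Z_\sigma)|<\delta'|Z_\sigma|_*,\qquad t=\eta(\ell-\sigma).$$

Since $\mathbb P(\sigma\le\ell)\le C\varepsilon$, the total exceptional probability is $O(\varepsilon^2)$. The flow is Lipschitz, so replacing $Z_\sigma$ by $(p,V_\sigma)$ costs at most $C(r_1+\delta')$. Choose $r_1$ and $\delta'$ small. ∎

### A.4 Proof of Lemma 3.4

*Step 1: for small $\delta$, a $\delta$-chain from $z$ has at most $C|z|_*$ terms outside $\mathcal N_s$.*

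The function $\sqrt{\mathcal V}$ is Lipschitz. By (17), for small $\delta$ each step satisfies $\sqrt{\mathcal V(z')}\le(1-c)\sqrt{\mathcal V(z)}+C$. After at most $C|z|_*$ terms, the chain therefore stays in a fixed compact set $\mathcal C$.

The continuous function $\mathcal E-\mathcal E\circ\phi_1$ is positive away from the equilibria. Let $2e_0>0$ be a lower bound for it on $\mathcal C\setminus\mathcal N_s$. Surround the critical values of $U$ by open intervals of total length at most $e_0/2$. Let $\Psi$ be a continuous function with slope zero on these intervals and slope one elsewhere.

Choose $s'<s$, and then $\delta$, small enough that:

- a step from $\mathcal N_{s'}$ has both energies in the same interval;
- a step from $\mathcal C\setminus\mathcal N_{s'}$ does not increase $\mathcal E$;
- a step from $\mathcal C\setminus\mathcal N_s$ decreases $\mathcal E$ by at least $e_0$.

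Then $\Psi(\mathcal E)$ never increases along the chain in $\mathcal C$, and it drops by at least $e_0/2$ after each term outside $\mathcal N_s$. It is bounded on $\mathcal C$, which proves the claim.

*Step 2: time away from the equilibria.*

Cut $(Y_j)$ into $\delta$-chains wherever a pair fails to be a $\delta$-step. Step 1, part 3 of Lemma 3.2, and Lemma 3.1 give

$$\sum_{j<k}\mathbb P_z(Y_j\notin\mathcal N_s)\le C|z|_*+C\varepsilon\sum_{j<k}\mathbb E_z|Y_j|_*\le C(|z|_*+k\varepsilon).$$

This is (7). Apply it from each of $Z_0,\dots,Z_{\ell-1}$, with $k=\lceil n/\ell\rceil$, and sum. This gives the bound on $\mu_n(\mathcal N_s^c)$ in (8).

*Step 3: time near unstable equilibria.*

Translate $p$ to the origin. The invertible matrix $\mathsf A=\nabla^2U(p)$ has a unit eigenvector $e$ with negative eigenvalue, which we write as $-(\lambda^2+\gamma\lambda)$ with $\lambda>0$. Along the linearized flow, $l(z)=\langle e,v+(\gamma+\lambda)\theta\rangle$ satisfies $\dot l=\lambda l$.

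For small $c_0>0$, the form

$$E_0=\tfrac12\langle\theta,\mathsf A\theta\rangle+\tfrac12|v|^2+c_0\langle\mathsf A\theta,v\rangle$$

satisfies, along the same flow,

$$\dot E_0=-\gamma|v|^2+c_0\big(\langle v,\mathsf Av\rangle-\gamma\langle\mathsf A\theta,v\rangle-|\mathsf A\theta|^2\big)\le-c|z|^2.$$

Put $Q=\Lambda l^2-E_0$. Near $p$, the covariance of $N(\theta)$ is bounded above and below. For a large fixed $\Lambda\ge d/2$, we therefore have

$$\mathbb E_zQ(0,\Delta_1)=\Lambda\,\mathbb E_z\langle e,\Delta_1\rangle^2-\tfrac12\mathbb E_z|\Delta_1|^2\ge\eta^2.$$

For small $s$, we also have $\langle G,\nabla Q\rangle\ge c|z|^2$ on $B_s(p)$. Hence, on this ball,

$$\mathsf PQ-Q=\eta\langle G,\nabla Q\rangle+\eta^2Q(G)+\mathbb E_zQ(0,\Delta_1)\ge\eta^2.$$

Take $s$ so small that the balls of radius $4s$ about the equilibria are disjoint. Let $w$ be a $C^2$ function, supported in $B_{3s}(p)$ and equal to $Q$ on $B_{2s}(p)$. For $z\in\mathcal N_s$, the tail bound gives $\mathbb E_z[|\Delta_1|^2\mathbf 1_{|\Delta_1|>s/2}]\le C\eta^\alpha$. Consequently,

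$$\mathsf Pw-w\ge\begin{cases}\eta^2/2&\text{on }B_s(p),\\-C\eta^\alpha&\text{on }\mathcal N_s\setminus B_s(p),\\-C\eta&\text{everywhere.}\end{cases}$$

The last line follows from (18), by Taylor's formula for bounded $z$ and Chebyshev's inequality for large $z$. Telescoping gives $\int(\mathsf Pw-w)\,d\mu_n\le C/n$. Thus

$$\tfrac12\eta^2\mu_n(B_s(p))\le C/n+C\eta^\alpha+C\eta\,\mu_n(\mathcal N_s^c),$$

which completes (8). Letting $n\to\infty$ gives the bounds for $\pi$. ∎

### A.5 Proof of Lemma 3.5

Let $A$ be a sufficiently small ball about $(\theta,v)$. Start in the concentric ball of half the radius. By Lemma 3.2, for a small fixed $t\in(0,1/2)$ the chain stays in $A$ for $n=\lfloor t/\eta\rfloor$ steps with probability at least $3/4$.

From any point of $A$, given $|\xi_1|\le1$, the next state lies in $A'$ whenever $\eta N_1$ belongs to a certain ball of fixed radius and bounded centre. By Assumption 2.2, this has probability at least $c\eta^{-d}\eta^{d+\alpha}=c\eta^\alpha$.

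Let $P$ be the probability of entering $A'$ within $n+1\le\ell$ steps. Inequality (10), with $n_0=1$, gives $c\eta^\alpha n(3/4-P)\le P$. Therefore $P\ge c\varepsilon$. ∎
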